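\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{A Sample Based Approximation Scheme for Minimum Volume Confidence Sets in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of small volume that holds a prescribed share of the probability is a basic summary of a distribution. When only samples are available, a natural benchmark for such a set is the smallest ball with slightly larger coverage. For the Euclidean norm on $\R^d$, efficient algorithms match this ball up to a factor $1+o(1)$ per dimension. For a general norm the best known factor is $2$, and improving it with a ball of the same coverage is NP-hard. In this work we show that the factor $2$ can be removed for every norm and every distribution if the output need not be a ball. With coverage slack $\gamma$, we obtain the factor $1+\e+o(1)$ in time $\mathrm{poly}(d)(2/\gamma)^{O(\e^{-1}\log(2/\e))}$. We prove that $(1/\gamma)^{\Omega(1/\e)}$ steps are necessary when the norm is accessed through evaluations, even for an algorithm designed for that norm. The best factor attainable in polynomial time therefore lies between $1+\Omega(1/\log d)$ and $1+O(\log\log d/\log d)$. For norms with a less elongated unit ball, such as the spectral norm, a second algorithm has polynomially small excess, and we show that its dependence on the elongation is nearly optimal.
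\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{distribution} is often described by the region where it is concentrated. Small regions of given probability are used to estimate the mode \cite{chernoff}, to estimate location robustly \cite{rousseeuw} and to detect anomalies \cite{scott}. They also serve as prediction sets. The appropriate shape depends on the application. For example, the error in a forecast of many quantities may be measured by its largest coordinate, and the error in a matrix by its spectral norm.

We study this problem for an arbitrary norm on $\R^d$. We receive samples from an unknown distribution, and some ball $B$ of the norm has probability at least $\delta+\gamma$. We must find a set $S$ of probability at least $\delta$ with $\vol(S)\le\Gamma^d\vol(B)$, where $\Gamma$ is as small as possible. Nothing is assumed about the distribution inside or outside $B$. This formulation is from \cite{gao1}.

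Earlier methods fall into two groups. Those in the first group return a ball. In \cite{badoiu}, it is shown that a number of points independent of $d$ determines a Euclidean enclosing ball up to a factor $1+\e$. Guessing these points gives $\Gamma=1+\tilde O(1/\log d)$ in polynomial time. In \cite{brandenberg}, such small subsets are shown not to exist for general norms. In \cite{shenmaier}, it is shown that any constant factor below $2$ is NP-hard for the maximum norm when no slack in coverage is allowed.

Methods in the second group may return a set of another shape. In \cite{gao1}, an ellipsoid is computed that achieves $\Gamma=1+d^{-1/2+o(1)}$ against Euclidean balls. In \cite{gao2}, ellipsoids of bounded condition number are the benchmark, and other convex bodies are handled through their John ellipsoids, which can lose a power of $d$ per dimension. For a general norm, the best guarantee we know of is the one recorded in \cite{gao1}: a ball centered at a sample point achieves $\Gamma=2$. These works leave open whether any efficient method beats $2$ for all norms.

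We answer this question. The nearest earlier work is \cite{gao1}, and we go beyond it in three respects. Here $\delta$ and $\gamma$ are held fixed.
\begin{itemize}
\item For every norm we achieve $\Gamma=1+O(\log\log d/\log d)$ in polynomial time (Theorem \ref{thm:main}).
\item If the norm has expectation at most $1$ on a standard Gaussian vector and its unit ball has Euclidean radius $R$, we achieve $\log\Gamma=O(\sqrt{R/d})$ (Theorem \ref{thm:fast}).
\item We prove unconditional lower bounds that match these values of $\log\Gamma$ up to factors $\log\log d$ and $\sqrt{\log d}$ respectively (Theorem \ref{thm:lower}). In particular, the stronger Euclidean rate of \cite{gao1} does not extend to general norms.
\end{itemize}

\section{Background and Preliminaries}

Let $\|\cdot\|$ be a norm on $\R^d$ with unit ball $K$. A \emph{ball} is a set $c+rK$ with $r\ge0$. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector and $D$ for the unknown distribution. Logarithms are natural and $C$ denotes universal constants.

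An arithmetic operation on reals and an evaluation of $\|\cdot\|$ each cost one step. We are given $\rho_1,\rho_2$ with $\rho_1|x|\le\|x\|\le\rho_2|x|$ and $\log(\rho_2/\rho_1)\le\mathrm{poly}(d)$.

\subsection{Competitive Confidence Sets}

A \emph{learner} draws independent samples from $D$ and returns a set $S$ in the form of a deterministic membership test, which may evaluate the norm. A bound on its running time applies both to training and to each membership test.

\begin{definition}
Fix $\delta,\gamma\in(0,1)$. A learner is \emph{$\Gamma$-competitive against $b$ balls} if, for every $D$ and every union $B$ of $b$ balls with $D(B)\ge\delta+\gamma$, with probability at least $0.9$,
\[
D(S)\ge\delta\quad\text{and}\quad\vol(S)\le\Gamma^d\vol(B).
\]
\end{definition}

It is enough to treat balls of radius one.

\begin{definition}
An \emph{$(\eta,F)$-cover} is a procedure that takes $\zeta>0$ and samples from any $D$, and returns a set $S$ satisfying the following.
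\begin{enumerate}
\item[\textbf{A1.}] $\E\,D(B\setminus S)\le\eta$ for every ball $B$ of radius $1$.
\item[\textbf{A2.}] $\vol(S)\le F\vol(K)$ with probability at least $1-\zeta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:radius}
Let $\eta=\gamma/(200b)$ and $\e\in(0,1]$. An $(\eta,F)$-cover yields a learner that is $e^{\e}F^{1/d}$-competitive against $b$ balls. The number of runs of the cover, the number of membership tests and $1/\zeta$ are all $\mathrm{poly}(b/(\gamma\e))$.
\end{lemma}
\begin{proof}
Draw a set $X_0$ of $n_0=\lceil2/\eta\rceil$ samples and let
\[
\mathcal R=\{e^{-j\e}\|x-x'\|:\ x,x'\in X_0,\ 0\le j\le\lceil1/\e\rceil\}.
\]
Put $S_0=X_0$. For each positive $r\in\mathcal R$, run the cover with $\zeta=0.01/|\mathcal R|$ on fresh samples divided by $r$, and multiply its output by $r$ to get $S_r$. With further samples, estimate all the $D(S_r)$ to within $\gamma/4$, with failure probability $0.01$. Return $S_r$ for the least $r$ whose estimate is at least $\delta+\gamma/2$, if there is one.

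Let $B=\bigcup_iB_i$, where $B_i$ has radius $r_i$. We replace $B_i$ by a set $B_i'$ depending on $X_0$. If $X_0\cap B_i$ is empty, let $B_i'$ be empty. Otherwise let $\rho\le2r_i$ be the diameter of $X_0\cap B_i$. If $\rho\le r_i$, let $B_i'$ be the ball of radius $\rho$ around a point of $X_0\cap B_i$. If $\rho>r_i$, let $B_i'$ be concentric with $B_i$ and have radius in $\mathcal R\cap[r_i,e^\e r_i]$.

A new sample that falls in $B_i\setminus B_i'$ either is the only one of the $n_0+1$ samples in $B_i$, or strictly increases the diameter of those in $B_i$. At most two of $n_0+1$ samples can have this property. By exchangeability, $\E D(B_i\setminus B_i')\le2/(n_0+1)\le\eta$.

Let $r$ be the largest radius of the $B_i'$, or $0$ if all are empty. If $r=0$, each $B_i'$ lies in $S_0$. Otherwise we apply A1 conditionally on $X_0$. Thus $\E D(B\setminus S_r)\le2b\eta=\gamma/100$, and $D(S_r)\ge\delta+3\gamma/4$ with probability at least $0.96$. With probability at least $0.94$, therefore, the selected radius is at most $r$, the returned set has probability at least $\delta$, and its volume is at most $Fr^d\vol(K)\le Fe^{\e d}\vol(B)$.
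\end{proof}

\subsection{Computation with Convex Bodies}

Our algorithms rely on two classical results.

\begin{theorem}[\cite{gls,dfk}]\label{thm:tools}
Let a convex body $L\subset\R^n$ be given by a membership oracle, together with concentric Euclidean balls of radii $r_1$ and $r_2$ that lie inside $L$ and contain $L$ respectively.
\begin{enumerate}
\item A convex $\Lambda$-Lipschitz function, given by evaluations, can be minimized over $L$ to additive error $\alpha$ in deterministic time polynomial in $n$, $\log(r_2/r_1)$ and $\log(2+\Lambda r_2/\alpha)$.
\item $\vol(L)$ can be estimated within a factor $\sqrt2$, with error probability $\zeta$, in time polynomial in $n$, $\log(r_2/r_1)$ and $\log(1/\zeta)$.
\end{enumerate}
\end{theorem}

\section{Motivation and Algorithms}

If a probability density is at least $1/v$ on a set, then that set has volume at most $v$. We apply this fact to the convolution of a kernel shaped like $K$ with a prior on the unknown center. The prior need not locate the center. It only has to make the convolution large at most points of the ball.

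\subsection{A Uniform Prior}

Fix $\e\in(0,1]$. For a finite nonempty set $A$, let
\[
\Theta(A)=\{\theta:\|x-\theta\|\le1+\e\ \text{for all }x\in A\},
\]
and let $V(A)=\vol\Theta(A)$. The function $x\mapsto V(A\cup\{x\})$ is the convolution of the indicators of $\Theta(A)$ and $(1+\e)K$. Hence
\begin{equation}\label{eq:conv}
\int V(A\cup\{x\})\,dx=(1+\e)^dV(A)\vol(K).
\end{equation}
We say that $A$ \emph{predicts} $x$ if $A\cup\{x\}$ lies in a ball of radius $1$ and $V(A\cup\{x\})\ge e^{-\e d}V(A)$.

By \eqref{eq:conv}, the points predicted by $A$ have small volume. A point of the ball that is not predicted shrinks $\Theta(A)$ by a factor $e^{\e d}$, and this can happen only a few times. This is the halving argument of \cite{littlestone,hks}, with an exponentially small threshold in place of one half. Algorithm \ref{alg:one} accepts every point predicted by a small subset of the sample.

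\begin{algorithm}
\caption{Cover for an arbitrary norm}\label{alg:one}
\textbf{Input:} $\e,\eta,\zeta\in(0,1]$ and samples from $D$.\\
\textbf{Output:} the set $S$ accepted by \textsc{Member}.
\begin{algorithmic}[1]
\State $k=\lceil\e^{-1}\log(1+1/\e)\rceil$, \ $\zeta'=\min\{\eta/2,3^{-d}\zeta\}$
\State Draw and store $n=\lceil2k/\eta\rceil$ samples
\State Draw and store the random bits for volume estimation
\Procedure{Member}{$x$}
\For{each nonempty set $A$ of at most $k$ samples}
\State Minimize $\max_{y\in A\cup\{x\}}\|y-\theta\|$ to within $\e/2$
\If{the value found is at most $1+\e/2$}
\State Estimate $V(A\cup\{x\})/V(A)$ within a factor $2$, with error probability $\zeta'$
\State \textbf{accept} if the estimate is at least $e^{-\e d}/2$
\EndIf
\EndFor
\State \textbf{reject}
\EndProcedure
\end{algorithmic}
\end{algorithm}

A set $A\cup\{x\}$ of diameter more than $3$ cannot pass step 7 and is skipped at once. When step 7 is passed at a point $\theta$,
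\[
\theta+(\e/2)K\subseteq\Theta(A\cup\{x\})\subseteq\Theta(A)\subseteq\theta+4K.
\]
So Theorem \ref{thm:tools} handles each $A$ in time $\mathrm{poly}(d,1/\e,\log(1/\zeta'))$, uniformly in $x$.

\subsection{A Gaussian Prior}

Suppose now that
\begin{equation}\label{eq:R}
\E\|G\|\le1\quad\text{and}\quad|x|\le R\|x\|\ \text{ for all }x.
\end{equation}
The first condition is a normalization. The two together give $R\ge\E|G|\ge\sqrt{d/2}$. Table \ref{tab} lists some examples.

\begin{table}[h]
\centering
\caption{Examples of norms, with the bound of Theorem \ref{thm:fast}}\label{tab}
\begin{tabular}{l|l|l}
\textbf{Norm (rescaled)}&$R$&$\log(\Gamma^d)$\\\hline
$\ell_p$, $1<p<2$&$d^{1/p}$&$O(d^{(p+1)/(2p)})$\\
$\ell_p$, $2\le p\le\infty$&$O(\sqrt{d\log d})$&$O(d^{3/4}\log^{1/4}d)$\\
Spectral, $\sqrt d\times\sqrt d$ matrices&$2\sqrt d$&$O(d^{3/4})$
\end{tabular}
\end{table}

For $Y\succeq0$ let $\mathcal E(Y)=\{\theta:\theta\theta^T\preceq Y\}$, which is the image of the Euclidean unit ball under $Y^{1/2}$. We let each sample choose its own center in $\mathcal E(Y)$, and we penalize the trace of $Y$. This form of regularization is due to \cite{csv}. Given samples $x_1,\dots,x_n$, let $I=\{i:\|x_i\|\le2\}$ and consider the convex program
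\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{Y\succeq0,\,w,\,z}\quad&\frac1n\sum_{i\in I}w_i-\frac{\lambda}{R^2}\tr Y\\
\text{s.t.}\quad&\|w_ix_i-z_i\|\le w_i\le1,\\
&\begin{pmatrix}Y&z_i\\z_i^T&w_i\end{pmatrix}\succeq0\qquad(i\in I).
\end{aligned}
\end{equation}
For $\lambda\le1$, the extra constraint $\tr Y\le5dR^2/\lambda$ makes the feasible set bounded and leaves the optimum unchanged. The point $w_i=1/2$, $z_i=x_i/2$, $Y=4R^2\,\mathrm{Id}$ is strictly feasible, with a margin of polynomial bit length. So Theorem \ref{thm:tools} applies.

\begin{algorithm}
\caption{Cover for a norm satisfying \eqref{eq:R}}\label{alg:two}
\textbf{Input:} $\eta\in(0,1]$, $R$ and samples from $D$.\\
\textbf{Output:} the union $S$ of the sets $S(o)$.
\begin{algorithmic}[1]
\State $\lambda=\eta/10$, \ $\tau=8R^2/\lambda$, \ $n=\lceil Cd^2\lambda^{-2}\log(d\tau)\rceil$
\For{each of $\lceil1/\lambda\rceil$ samples $o$}
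\State Draw $n$ fresh samples and subtract $o$ from each
\State Solve \eqref{eq:sdp} to additive error $\lambda$
\State Round the entries of $2Y$ to the nearest multiples of $1/d$ and add $\mathrm{Id}$, obtaining $Y'$
\State $S(o)=o+K+\mathcal E(Y')$
\EndFor
\end{algorithmic}
\end{algorithm}

Membership in $S(o)$ is tested by computing the distance from $x-o$ to $\mathcal E(Y')$ to within $1/d$. The accepted set then contains $S(o)$ and lies in $o+(1+1/d)K+\mathcal E(Y')$. We use the first set to bound coverage and the second to bound volume.

\section{Coverage and Volume Analysis}

We verify A1 and A2 for each algorithm in turn. The next lemma limits the number of unpredicted points.

\begin{lemma}\label{lem:halving}
Let $k$ be as in Algorithm \ref{alg:one}. If $x_0,\dots,x_k$ lie in a ball of radius $1$, then $\{x_0,\dots,x_{j-1}\}$ predicts $x_j$ for some $1\le j\le k$.
\end{lemma}
\begin{proof}
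If the ball is $c+K$, then $\Theta(\{x_0,\dots,x_k\})\supseteq c+\e K$. Also $V(\{x_0\})=(1+\e)^d\vol(K)$. Therefore
\[
\prod_{j=1}^k\frac{V(\{x_0,\dots,x_j\})}{V(\{x_0,\dots,x_{j-1}\})}\ge\Big(\frac{\e}{1+\e}\Big)^d\ge e^{-k\e d},
\]
and some factor is at least $e^{-\e d}$.
\end{proof}

\begin{proposition}\label{prop:one}
Let $T=(9/\eta)^k$. Algorithm \ref{alg:one} examines at most $T$ sets $A$ and is an $(\eta,5Te^{2\e d})$-cover.
\end{proposition}
\begin{proof}
The number of sets is at most $(en/k)^k\le T$.

For A1, add a test point to the $n$ samples. Call one of these $n+1$ points \emph{missed} if it lies in $B$ and no set of at most $k$ of the others predicts it. By Lemma \ref{lem:halving}, there cannot be $k+1$ missed points. By exchangeability, the test point is missed with probability at most $k/(n+1)\le\eta/2$. A predicted point is accepted unless the estimate for its predicting set is wrong, which has probability at most $\zeta'\le\eta/2$.

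For A2, fix the sample and a set $A$. A point $x$ accepted through $A$ with a correct estimate has $V(A\cup\{x\})\ge e^{-\e d}V(A)/4>0$. By \eqref{eq:conv}, such points have volume at most $4e^{2\e d}\vol(K)$. Every point passing step 7 lies in a fixed translate of $3K$. By Fubini's theorem, those with a wrong estimate have expected volume at most $\zeta'3^d\vol(K)\le\zeta\vol(K)$. Sum over $A$. By Markov's inequality, wrong estimates contribute volume at most $T\vol(K)$, except with probability $\zeta$.
\end{proof}

\begin{remark}
This does not conflict with \cite{brandenberg}. Under the uniform prior, a predicted point may be within distance $1+\e$ of only an $e^{-\e d}$ fraction of the centers. No single center has to serve all the predicted points.
\end{remark}

The volume bound for Algorithm \ref{alg:two} uses a Gaussian change of measure, as in the regret bounds of \cite{kakade}.

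\begin{lemma}\label{lem:gauss}
Suppose $\E\|G\|\le1$, $Y\succeq0$ and $\tr Y\le\tau$. Then
\[
\vol\big((1+1/d)K+\mathcal E(Y)\big)\le e^2\sqrt d\,e^{2\sqrt d\,\tau^{1/4}}\vol(K).
\]
\end{lemma}
\begin{proof}
Let $\kappa(x)=e^{-d\|x\|}/Z$, where $Z=d!\,d^{-d}\vol(K)$ makes $\kappa$ a density. For $\alpha,s>0$, put $\Sigma=\alpha^2\mathrm{Id}+sY$ and $q=\kappa*\mathcal N(0,\Sigma)$.

Take $\theta\in\mathcal E(Y)$. Since $\theta\theta^T\preceq\Sigma/s$, we have $\theta^T\Sigma^{-1}\theta\le1/s$. The Kullback--Leibler divergence of $\mathcal N(\theta,\alpha^2\mathrm{Id})$ from $\mathcal N(0,\Sigma)$ is therefore
\begin{align*}
&\tfrac12\big[\tr(\alpha^2\Sigma^{-1})-d+\theta^T\Sigma^{-1}\theta+\log\det(\Sigma/\alpha^2)\big]\\
&\qquad\le\tfrac12\big[1/s+s\tau/\alpha^2\big]=\sqrt\tau/\alpha
\end{align*}
for $s=\alpha/\sqrt\tau$. If $\|x-\theta\|\le1+1/d$, a change of measure and Jensen's inequality give
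\begin{align*}
\log q(x)&\ge\E\log\kappa(x-\theta-\alpha G)-\sqrt\tau/\alpha\\
&\ge-\log Z-d-1-\alpha d-\sqrt\tau/\alpha.
\end{align*}
Choose $\alpha=\tau^{1/4}/\sqrt d$. The claim follows because $q$ integrates to one and $Ze^d\le e\sqrt d\,\vol(K)$.
\end{proof}

\begin{proposition}\label{prop:two}
Under \eqref{eq:R}, Algorithm \ref{alg:two} is an $(\eta,F)$-cover with $\log F\le C\eta^{-1/4}\sqrt{dR}$.
\end{proposition}
\begin{proof}
The zero solution of \eqref{eq:sdp} is feasible, so the computed solution has value at least $-\lambda$. Hence $\tr Y\le2R^2/\lambda$. The rounding error has operator norm at most $1/2$. So $Y'\succeq2Y$ and $\tr Y'\le4R^2/\lambda+2d\le\tau$. Now A2 follows from Lemma \ref{lem:gauss}, summed over the $\lceil1/\lambda\rceil$ choices of $o$.

For A1, suppose that some $o$ lies in $B$. Take the first such $o$ as the origin. Then $B=c+K$ with $\|c\|\le1$, so $|c|\le R$ and every sample in $B$ has its index in $I$. Modify the computed solution by adding $cc^T$ to $Y$ and setting $w_i=1$, $z_i=c$ whenever $x_i\in B$. The result is feasible. Its penalty is larger by at most $\lambda$, and its value is larger by at most $\lambda$. Thus
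\[
\frac1n\sum_{i:\,x_i\in B}(1-w_i)\le2\lambda,
\]
and at most $4\lambda n$ samples in $B$ have $w_i<1/2$. For each of the others, $\theta_i=z_i/w_i$ satisfies $\|x_i-\theta_i\|\le1$ and $\theta_i\theta_i^T\preceq Y/w_i\preceq Y'$. So these samples lie in $S(o)$.

The matrix $Y'$ takes at most $(2d\tau+1)^{d^2}$ values. By Hoeffding's inequality and a union bound, $D(B\setminus S(o))\le5\lambda$ except with probability $\lambda$. The event that no $o$ lies in $B$ contributes at most $D(B)(1-D(B))^{1/\lambda}\le\lambda$ to the expectation. In total, $\E D(B\setminus S)\le7\lambda\le\eta$.
\end{proof}

We can now state our two upper bounds.

\begin{theorem}\label{thm:main}
Let $\e\in(0,1]$, $k=\lceil\e^{-1}\log(1+1/\e)\rceil$ and $T=(1800b/\gamma)^k$. For every norm there is a learner with running time $T\cdot\mathrm{poly}(d,b/\gamma,1/\e)$ that is $\Gamma$-competitive against $b$ balls, where
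\[
\Gamma=e^{3\e}(5T)^{1/d}.
\]
In particular, for fixed $b$ and $\gamma$, polynomial time suffices for $\Gamma=1+O(\log\log d/\log d)$.
\end{theorem}
\begin{proof}
Combine Proposition \ref{prop:one} and Lemma \ref{lem:radius}. The choice $\e=\log\log d/\log d$ gives $k=O(\log d)$ and $T=\mathrm{poly}(d)$.
\end{proof}

\begin{theorem}\label{thm:fast}
For every norm satisfying \eqref{eq:R} there is a learner with running time $\mathrm{poly}(d,b/\gamma,\log(2R))$ that is $\Gamma$-competitive against $b$ balls, where
\[
\log\Gamma\le C(b/\gamma)^{1/4}\sqrt{R/d}.
\]
\end{theorem}
\begin{proof}
Combine Proposition \ref{prop:two} and Lemma \ref{lem:radius} with $\e=1/d$.
\end{proof}

\section{Lower Bound Analysis}

Call a learner \emph{$Q$-bounded} if its program has at most $Q$ bits, it draws at most $Q$ samples, and it evaluates the norm at most $Q$ times in training and at most $Q$ times in each membership test. Other computation is unlimited, and is only assumed to be measurable. The program may be chosen with full knowledge of the norm.

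The idea is to attach thin spikes to a simple unit ball. The spikes add little volume and are hard to find by evaluating the norm. Yet a translate of the new ball captures a fixed share of points that look uniform on a larger set.

\subsection{Construction}

Let $\gamma\le10^{-3}$ and $\gamma\le\delta\le0.9$, and let $Q\ge\max\{d,1/\gamma\}$ be an integer. Define $h$ by $\Pr(g\ge2h)=160\gamma$ for a standard normal $g$. Then $h\ge0.49$, $h^2\le\frac12\log(1/\gamma)$ and $h^2=\Omega(\log(1/\gamma))$. Assume that
\begin{equation}\label{eq:range}
\frac{840\log Q}{d}\le\e\le\frac{h^2}{768\log Q}.
\end{equation}
Set $N=Q^4$, $M=Q+4$ and
\[
z^2=40\log Q,\quad m=\Big\lceil\frac{4\e z^2d}{h^2}\Big\rceil,\quad a=\frac{2\e\sqrt m}{h}.
\]
From \eqref{eq:range} we have $2h^2\le m\le8\e z^2d/h^2\le d/2$ and $a\le\sqrt d$.

Write points as $x=(w,y)\in\R^{d-m}\times\R^m$, and put $\hat y=y/|y|$. Let $K_0$ be the unit ball of $\|x\|_0=|w|+|y|$. Its polar body is $K_0^\circ=\{(\xi_w,\xi_y):|\xi_w|\le1,\ |\xi_y|\le1\}$. Let $U$ be the uniform distribution on $(1+\e)K_0$. Given a unit vector $u\in\R^m$, call $x$ \emph{marked} if
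\[
|y|\ge\frac m{2d}\quad\text{and}\quad\langle\hat y,u\rangle\le-\frac h{\sqrt m}.
\]

\begin{lemma}\label{lem:marked}
For every $u$, a point drawn from $U$ is marked with probability at least $40\gamma$.
\end{lemma}
\begin{proof}
The variable $|y|/(1+\e)$ has density proportional to $t^{m-1}(1-t)^{d-m}$. This is the law of the $m$th smallest of $d$ uniform variables. By Markov's inequality for the number of them below $m/(2d)$, the first condition holds with probability at least $1/2$.

Independently, $-\langle\hat y,u\rangle$ is distributed as $g_1/|g|$ for a standard Gaussian $g\in\R^m$. Since $2h^2\le m$, this is at least $h/\sqrt m$ when $g_1\ge2h$ and $\sum_{i>1}g_i^2\le2m$. That event has probability at least $160\gamma/2$.
\end{proof}

A \emph{gadget} consists of a uniform unit vector $u\in\R^m$ and independent points $x_1,\dots,x_N\sim U$, conditioned on $x_1$ being marked. Let $\mu$ be its law. The conditioning multiplies probabilities by at most $Q$, and it leaves $x_2,\dots,x_N$ independent with law $U$. The \emph{spikes} of the gadget are the points $\pm(x_i+(0,au))$ with $x_i$ marked. A vector $\xi$ \emph{exposes} the gadget if $\langle\xi,p\rangle>1$ for one of its spikes $p$.

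\begin{proposition}\label{prop:hidden}
Let $\xi\in K_0^\circ$ be a function of $x_1,\dots,x_N$ and of randomness independent of the gadget. Under $\mu$, it exposes the gadget with probability at most $2Q^{-15}$.
\end{proposition}
\begin{proof}
Before the conditioning, $u$ is independent of $\xi$ and of the points. For fixed $v$, the event $\langle v,u\rangle>z|v|/\sqrt m$ has probability at most $e^{-z^2/2}=Q^{-20}$ \cite{ball}. Apply this to the $2N$ vectors $v=\pm\xi_y-\hat y_i$. Under $\mu$, one of these events occurs with probability at most $2NQ\cdot Q^{-20}=2Q^{-15}$.

Suppose none occurs. Let $x_i$ be marked and $\Delta=|\xi_y-\hat y_i|$. Since $|\xi_y|\le1$, we have $\langle\xi_y,\hat y_i\rangle\le1-\Delta^2/2$. Hence
\begin{align*}
\langle\xi,x_i+(0,au)\rangle
&\le|w_i|+|y_i|\Big(1-\frac{\Delta^2}2\Big)+\frac{a(z\Delta-h)}{\sqrt m}\\
&\le1-\e-\frac{m\Delta^2}{4d}+\frac{2\e z\Delta}h\\
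&\le1-\e+\frac{4\e^2z^2d}{h^2m}\le1.
\end{align*}
The same calculation applies to $-\xi$.
\end{proof}

Given gadgets $\omega=(\omega_1,\dots,\omega_M)$, let $K(\omega)$ be the convex hull of $K_0$ and all their spikes. It is the unit ball of a norm.

\begin{proposition}\label{prop:volume}
For every $\omega$, $\vol K(\omega)\le e^{\e d/4}\vol(K_0)$. After a linear change of coordinates that does not depend on $\omega$, its norm satisfies \eqref{eq:R} with $R=4\sqrt d+C\e^2d\log Q$.
\end{proposition}
\begin{proof}
There are at most $2MN\le Q^6$ spikes, and each has $|p|\le\|p\|_0\le2+a$. We use Maurey's sampling argument \cite{pisier}. A point in the convex hull of the spikes is the mean of a random spike. The average of $t$ independent copies has mean squared Euclidean error at most $(2+a)^2/t$. Take $t=\lceil2(2+a)^2\rceil\le17+4a^2$. Since $\|\cdot\|_0\le\sqrt2\,|\cdot|$, the hull of the spikes is covered by the sets $\bar p+K_0$, where $\bar p$ ranges over at most $Q^{6t}$ averages.

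Consequently $K(\omega)$ is covered by the sets $[0,\bar p]+K_0$. Each of them is covered by at most $d(2+a)+2$ translates of $(1+1/d)K_0$, and so has volume at most $Q^3\vol(K_0)$. By \eqref{eq:range},
\[
\log\frac{\vol K(\omega)}{\vol(K_0)}\le105\log Q+\frac{96\e^2d\log Q}{h^2}\le\frac{\e d}4.
\]

For the second claim, use the coordinates $(2\sqrt d\,w,2\sqrt m\,y)$. In them, $\E\|G\|\le\E\|G\|_0\le1$. Every spike and every point of $K_0$ has Euclidean length at most $4\sqrt d+2a\sqrt m$, and $2a\sqrt m=4\e m/h\le C\e^2d\log Q$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Under the assumptions above, there is a norm on $\R^d$ for which no $Q$-bounded learner is $e^{\e/4}$-competitive against one ball. The norm satisfies \eqref{eq:R} with $R=4\sqrt d+C\e^2d\log Q$.
\end{theorem}
\begin{proof}
The change of coordinates is fixed and preserves ratios of volumes, so we work in the original coordinates.

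\emph{Step 1: the distributions.} Call $\omega$ \emph{good} if each gadget has at least $20\gamma N$ marked points. By Lemma \ref{lem:marked} and the Chernoff bound, this has probability at least $1/2$ under $\mu^M$. For gadget $j$, with data $(u,x_1,\dots,x_N)$, let $P_j$ be uniform on its $N$ points. Let $D_j$ put mass $\delta-\gamma$ on $x_1$ and distribute the rest according to $P_j$. The ball $K(\omega)-(0,au)$ contains every marked point. For good $\omega$, its mass under $D_j$ is at least $\delta-\gamma+0.1\cdot20\gamma=\delta+\gamma$.

Suppose that the theorem fails. There are fewer than $2^{Q+1}$ programs. So there is one program and a set $W$ of good $\omega$, with $\mu^M(W)\ge2^{-Q-2}$, such that the following holds. For $\omega\in W$ and every $j$, with probability at least $0.9$, the output $S$ on $D_j$ has $D_j(S)\ge\delta$ and $\vol(S)\le e^{\e d/4}\vol K(\omega)$. By Proposition \ref{prop:volume} and \eqref{eq:range}, these inequalities imply
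\begin{equation}\label{eq:success}
P_j(S)\ge\gamma,\qquad U(S)\le\frac{e^{\e d/2}}{(1+\e)^d}\le e^{-\e d/4}\le\frac\gamma{2000}.
\end{equation}

\emph{Step 2: fixing the gadgets that the program knows.} We use the presampling idea of \cite{unruh,coretti}. For $J\subseteq\{1,\dots,M\}$ and values $\omega_J$ of the gadgets in $J$, let $\pi(J,\omega_J)$ be the probability that independent values of the other gadgets complete $\omega_J$ to an element of $W$. Choose $(J,\omega_J)$ for which $2^{-|J|}\pi(J,\omega_J)$ is at least half its supremum. Comparison with $J=\emptyset$ gives $|J|\le Q+3<M$.

Let $\nu$ be the law of $\omega$ given these values and given $\omega\in W$. For $J'$ disjoint from $J$, the density of $\omega_{J'}$ under $\nu$, relative to the product law, is
\begin{equation}\label{eq:density}
\frac{\pi(J\cup J',\omega_{J\cup J'})}{\pi(J,\omega_J)}\le2^{|J'|+1}.
\end{equation}
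So an event that involves at most two gadgets outside $J$ is at most $8$ times as likely under $\nu$ as under the product law.

\emph{Step 3: simulation.} Fix $j\notin J$ and draw $\omega\sim\nu$. Let $K_J$ be the convex hull of $K_0$ and the spikes of the gadgets in $J$. This body is not random. Run the program on the same samples from $D_j$ and the same coins, but answer every evaluation, in training and in testing, with the norm of $K_J$. Let $S'$ be the resulting set.

For each evaluation point $v$, choose $\xi(v)\in K_J^\circ\subseteq K_0^\circ$ with $\langle\xi(v),v\rangle=\|v\|_{K_J}$. If $\xi(v)$ exposes no gadget outside $J$, then $\xi(v)\in K(\omega)^\circ$. As $K_J\subseteq K(\omega)$, the two norms then agree at $v$. Let $H$ be the set of inputs $x$ for which some such gadget is exposed during the simulated training or the simulated test of $x$. The sets $S$ and $S'$ agree outside $H$.

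Draw $x$ from $U$ or from $P_j$. The at most $2Q$ evaluation points depend only on the points of gadget $j$ and on independent randomness. Proposition \ref{prop:hidden} and \eqref{eq:density} therefore give
\[
\max\{\E U(H),\E P_j(H)\}\le8M\cdot2Q\cdot2Q^{-15}\le64Q^{-13}.
\]
By Markov's inequality, $U(H)$ and $P_j(H)$ are both at most $\gamma/2000$ with probability at least $0.99$. Together with \eqref{eq:success}, this shows that the event
\begin{equation}\label{eq:event}
P_j(S')\ge\gamma/2,\qquad U(S')\le\gamma/1000
\end{equation}
has probability at least $0.89$.

\emph{Step 4: contradiction.} The event \eqref{eq:event} involves only gadget $j$, the sample indices and the coins. Let this gadget have law $\mu$ instead. Condition on the coins, the indices, $x_1$ and the sampled points. Then $S'$ is determined, and the remaining points are independent with law $U$. Hence
\[
\E\big[P_j(S')\mathbf 1\{U(S')\le\gamma/1000\}\big]\le\frac{Q+1}N+\frac\gamma{1000}\le\frac\gamma{500}.
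\]
So \eqref{eq:event} has probability at most $1/250$ under $\mu$, and at most $8/250$ under $\nu$. This contradicts Step 3.
\end{proof}

\begin{corollary}
Fix $\delta,\gamma$ as above and $\beta\ge1$. There is $c>0$ such that the following hold for all large $d$ and all $d^\beta$-bounded learners.
\begin{enumerate}
\item For some norm, $\Gamma\ge1+c/\log d$.
\item For each $R\in[8\sqrt d,\ d/\log d]$ and some norm satisfying \eqref{eq:R}, $\Gamma\ge1+c\sqrt{R/(d\log d)}$.
\end{enumerate}
Moreover, no learner is $(1+\e)$-competitive for all norms and dimensions in time $\mathrm{poly}(d)(1/\gamma)^{o(1/\e)}$ as $\e\to0$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:lower} with $Q=\lceil d^\beta\rceil$, and with $\e=4c/\log d$ or $\e=4c\sqrt{R/(d\log d)}$. For small $c$, condition \eqref{eq:range} holds. In the second case, also $4\sqrt d+C\e^2d\log Q\le R$.

For the last claim take $Q=\lfloor e^{h^2/(768\e)}\rfloor=(1/\gamma)^{\Omega(1/\e)}$ and $d=\lceil840\e^{-1}\log Q\rceil$. Then $d$ is polynomial in $1/\e$, and $Q\ge\max\{d,1/\gamma\}$ for small $\e$. Theorem \ref{thm:lower} excludes the factor $1+\e/4$, and we rescale $\e$.
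\end{proof}

\section{Conclusions and Future Work}

We gave an approximation scheme for confidence sets that compete with the balls of any norm, under any distribution. It reduces the volume ratio attainable in polynomial time from $2^d$ to $\exp(O(d\log\log d/\log d))$, and we showed that $\exp(\Omega(d/\log d))$ is unavoidable. For norms satisfying \eqref{eq:R} with $8\sqrt d\le R\le d/\log d$, we showed that the best worst-case ratio is $\exp(\tilde\Theta(\sqrt{dR}))$.

The upper and lower bounds still differ in the exponent, by a factor $\log\log d$ in the first result and $\sqrt{\log d}$ in the second. Our lower bounds also concern norms that are accessed through evaluations. It would be interesting to close these gaps, and to find an explicit, efficiently computable norm that is equally hard under a standard complexity assumption.

\begin{thebibliography}{99}
\bibitem{chernoff} H. Chernoff, ``Estimation of the mode,'' \emph{Ann. Inst. Statist. Math.}, vol. 16, 1964.
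\bibitem{rousseeuw} P. J. Rousseeuw, ``Multivariate estimation with high breakdown point,'' in \emph{Mathematical Statistics and Applications}, 1985.
\bibitem{scott} C. D. Scott and R. D. Nowak, ``Learning minimum volume sets,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{gao1} C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan, ``Computing high-dimensional confidence sets for arbitrary distributions,'' arXiv:2504.02723, 2025.
\bibitem{badoiu} M. B\u{a}doiu, S. Har-Peled, and P. Indyk, ``Approximate clustering via core-sets,'' in \emph{Proc. STOC}, 2002.
\bibitem{brandenberg} R. Brandenberg and S. K\"onig, ``No dimension-independent core-sets for containment under homothetics,'' \emph{Discrete Comput. Geom.}, vol. 49, 2013.
\bibitem{shenmaier} V. Shenmaier, ``Complexity and approximation of the smallest $k$-enclosing ball problem,'' \emph{European J. Combin.}, vol. 48, 2015.
\bibitem{gao2} C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan, ``Learning confidence ellipsoids and applications to robust subspace recovery,'' arXiv:2512.16875, 2025.
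\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{dfk} M. Dyer, A. Frieze, and R. Kannan, ``A random polynomial-time algorithm for approximating the volume of convex bodies,'' \emph{J. ACM}, vol. 38, 1991.
\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
\bibitem{hks} D. Haussler, M. Kearns, and R. E. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Machine Learning}, vol. 14, 1994.
\bibitem{csv} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' in \emph{Proc. STOC}, 2017.
\bibitem{kakade} S. M. Kakade and A. Y. Ng, ``Online bounds for Bayesian algorithms,'' in \emph{Proc. NIPS}, 2004.
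\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{unruh} D. Unruh, ``Random oracles and auxiliary input,'' in \emph{Proc. CRYPTO}, 2007.
\bibitem{coretti} S. Coretti, Y. Dodis, S. Guo, and J. Steinberger, ``Random oracles and non-uniformity,'' in \emph{Proc. EUROCRYPT}, 2018.
\end{thebibliography}

\end{document}
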